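# Sharp Accuracy Limits for Additive Landmark Kernels on Separated Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

PALACE (Majhi, Mitra, Virk and Bagchi, 2026a) classifies persistence diagrams with a sum of one-dimensional Gaussian kernels, one for each sum-pooled landmark coordinate. We determine the accuracy that bottleneck separation of the classes guarantees for this kernel, even when the landmarks are chosen with full knowledge of the distribution. Let the classes be $\tau$-separated, with at most $n\ge2$ points per diagram in a square of side $D$ away from the diagonal. Put $N=D/\tau$.

*(i)* With arbitrarily many landmarks of arbitrary radii, the guaranteed accuracy is $1$ for $n=2$ and $\frac12+\Theta_n(N^{2-n})$ for $n\ge3$. With admissible landmarks it is $\frac12+\Theta_n(N^{1-n})$.

*(ii)* For $n\ge3$ and large $N$, a single problem satisfying non-interference has kernel margin zero for every configuration. PALACE's structural classification rate is therefore false, and no choice of landmarks repairs it.

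*(iii)* If the kernel may couple $q$ coordinates, the guaranteed accuracy is $\frac12+\Theta_n(N^{2q-n})$ for $n>2q$. For $n\le2q$, the Bayes accuracy of every distribution can be approached.

*(iv)* On grid data, the additive kernel with $K$ landmarks guarantees $\frac12+\Theta_n(\sqrt{KN}\,N^{-n})$ for $N^2\log N\lesssim K\le N^3$. A non-adaptive configuration attains this order.

## 1 Introduction

A persistence diagram records the topological features of a data set as a multiset of points in the plane. Mitra and Virk (2024) mapped diagrams into Hilbert space with explicit lower distortion bounds, using distances to landmarks. PLACE (Majhi et al., 2026b) made this practical by summing a pyramid-shaped function over the points of a diagram. PALACE (Majhi et al., 2026a) adapts the pyramids to the data and applies an additive Gaussian kernel to the resulting coordinates.

Lower distortion bounds concern pairs of diagrams, whereas a classifier has to separate two classes. Corollary 3.2 of Majhi et al. (2026a) passes from one to the other. It asserts that separated, non-interfering classes are learned with vanishing error from any admissible configuration. An exclusive-or of two distant features already defeats small landmarks. One may still hope that larger radii, a larger budget, better placement or a few interaction terms restore the conclusion.

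This paper determines how much these changes can gain. A landmark has three parameters and returns one number, which makes four real quantities in all. A pair of points also has four coordinates. The comparison turns out to be exact: each order of interaction resolves two points, and every further point costs a factor $N$ in the advantage over guessing. The impossibility half follows from a count. The harder half is to extract two whole points from each order of interaction, for an arbitrary distribution and with the other points in the way.

### 1.1 Our Contribution and Organization

We prove three results, summarized in Table 1.

*(i)* There are separated, non-interfering problems on which all landmark configurations fail at once (Theorem 3.1).

*(ii)* No separated problem is harder, up to a factor depending only on $n$ (Theorems 4.1 and 4.2). The main step isolates a closest pair of points (Lemma 4.2).

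*(iii)* For the additive kernel on grid data, we find the sharp dependence on the landmark budget (Theorem 5.1).

| Landmarks allowed | Additive kernel | Order $q$ |
|---|---|---|
| Admissible, any number | $N^{1-n}$ | $N^{-(n-q)_+}$ |
| Arbitrary, at most $K$ (grid data, $N^2\log N\lesssim K\le N^3$) | $\sqrt{KN}\,N^{-n}$ | not treated |
| Arbitrary, any number | $N^{2-n}$ | $N^{-(n-2q)_+}$ |

**Table 1.** Worst-case advantage over guessing for $n\ge2$. Each entry is sharp up to factors depending on $n$.

Section 2 fixes the model. Section 3 constructs the hard problems, Section 4 proves the matching guarantees, Section 5 treats the budget, and Section 6 discusses limitations.

### 1.2 Related Work

**Landmark embeddings and population means.** The closest work is by Bagchi et al. (2026). They show that the mean of the raw sum-pooled embedding depends only on the mean counting measure. For example, it cannot distinguish a fair choice between $\{a\}$ and $\{b\}$ from a fair choice between $\emptyset$ and $\{a,b\}$. That obstruction concerns linear statistics. In our setting the additive kernel separates this example, by Theorem 4.1. Universal kernels on diagrams are known (Kwitt et al., 2015), but they have unbounded interaction order.

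**Piecewise linear pooling.** Amir et al. (2023) and Reshef and Dym (2025) show that a fixed piecewise linear pooling map is not injective on multisets. Their colliding inputs depend on the map. Our problems are fixed before the landmarks are chosen, and they stay hard when the embedding is injective on the data. Point processes with indistinguishable low-order marginals are a classical theme; see Szász (1970) for interval counts.

**Threshold functions of bounded order.** Order and diameter limits, and the parity obstruction, go back to Minsky and Papert (1969). Aspnes et al. (1994) give approximate versions. Our admissible case is close to that setting. Parameter counting is a standard tool for ridge functions (Maiorov, 1999). We also borrow decision lists (Rivest, 1987) and the use of low-degree anti-concentration to beat random guessing (Håstad and Venkatesh, 2004).

## 2 Landmark Kernels of Bounded Order

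This section recalls the PALACE coordinates and defines the quantities to be estimated. We rescale so that $\tau=1$ and $D=N\ge1$. The letter $C$ denotes absolute constants, while $c_n,C_n>0$ depend only on $n$.

Let $\|\cdot\|$ be the $\ell^\infty$ norm on $\mathbb R^2$, and put $h(a)=(y_a-x_a)/2$. The bottleneck distance between single points is
$$d_{\mathcal B}(p,a)=\min\{\|p-a\|,\ \max(h(p),h(a))\}.$$
A *landmark* is a pair $\theta=(p,r)$ with $h(p)\ge0$ and $r>0$. The case $h(p)=0$ represents the diagonal point. The coordinate of a diagram $A$ at $\theta$ is
$$\varphi_\theta(A)=\sum_{a\in A}\bigl(r-d_{\mathcal B}(p,a)\bigr)_+ .$$

Write $Q(\theta)$ for the open square with center $p$ and radius $r$. Call $\theta$ *interior* if the closure of this square lies strictly above the diagonal. In that case $r<h(p)$, and the summands equal $(r-\|p-a\|)_+$.

Fix a closed axis-parallel square $W$ of side $N$. **We assume throughout that the concentric square $W^+$ of side $5N$ lies strictly above the diagonal.** Let $\mathcal D_n(W)$ be the compact space of multisets of at most $n$ points of $W$. Diagrams of different sizes are more than $N$ apart. For equal sizes, $d_{\mathcal B}$ is the minimum over bijections of the largest $\ell^\infty$ displacement. We write $A+P$ and $A-P$ for multiset sum and difference.

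We use two notions from Majhi et al. (2026a, Definitions 2.2 and 2.3). A pair $A,B$ satisfies *non-interference* if some optimal matching $a_i\mapsto b_i$ has $d_{\mathcal B}(a_i,b_j)>3d_{\mathcal B}(A,B)$ for all $i\ne j$. A configuration $\theta_1,\dots,\theta_K$ is *admissible* if
$$\lambda_0:=\inf_{a\in W}\max_k\varphi_{\theta_k}(\{a\})\ge\tfrac14,\qquad \max_k r_k\le\tfrac12(1+\lambda_0).$$
Admissible radii are at most $1$, since $\lambda_0\le\max_k r_k$. Conversely, finitely many landmarks of radius at most $5/8$ always extend to an admissible configuration: add landmarks of radius $1/2$ on a $1/4$-net of $W$.

**Definition 2.1 (Order-$q$ kernel and scores).** For weights $w_k>0$ and bandwidth $\sigma>0$, put
$$k^{(q)}(A,B)=\sum_{\substack{I\subseteq[K]\\1\le|I|\le q}}\ \prod_{k\in I}\exp\Bigl(-\frac{w_k^2(\varphi_{\theta_k}(A)-\varphi_{\theta_k}(B))^2}{2\sigma^2}\Bigr).$$
An *order-$q$ score* is a finite sum of functions $g(\varphi_{\theta_1}(A),\dots,\varphi_{\theta_q}(A))$ with $g$ continuous. Each term may use its own landmarks. These scores form a vector space $\mathcal V_q$.

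This is the usual ANOVA construction (see Duvenaud et al., 2011), and $k^{(1)}$ is the PALACE kernel. A score $f$ predicts $\operatorname{sgn}f$, where $\operatorname{sgn}0=-1$.

Every function in the reproducing kernel Hilbert space (RKHS) of $k^{(q)}$, with or without an offset, lies in $\mathcal V_q$. Conversely, Gaussian kernels are universal on compact sets (Steinwart, 2001). So each score is a uniform limit of RKHS functions, for any configuration containing its landmarks. Approximating $f-\zeta$ within $\zeta/2$ and letting $\zeta\downarrow0$ recovers $\operatorname{sgn}f$ pointwise. It therefore suffices to study scores.

**Definition 2.2 (Guaranteed advantage).** A *problem* is the law $\mathcal P$ of a pair $(A,Y)\in\mathcal D_n(W)\times\{\pm1\}$. It is *separated* if the two class supports are at distance at least $1$. The *advantage* of $f$ is $\operatorname{adv}(f)=\mathbb E[Y\operatorname{sgn}f(A)]$, so its accuracy is $\frac12(1+\operatorname{adv}(f))$. Set
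$$\alpha_{n,q}=\inf_{\mathcal P\text{ separated}}\ \sup_{f\in\mathcal V_q}\operatorname{adv}(f).$$
Define $\alpha^{\rm adm}_{n,q}$ in the same way, allowing only scores whose landmarks belong to an admissible configuration.

The supremum is taken after $\mathcal P$ is fixed. Upper bounds on these quantities thus apply to every placement rule, training algorithm and sample size.

## 3 Hard Problems for Every Configuration

This section shows that all landmarks together span a small space of functions on grid diagrams. Random labels, projected away from that space, then give the hard problems.

Let $a_0$ be the lower left corner of $W$, and put $\mathbb G=W\cap(a_0+\mathbb Z^2)$. Each landmark partitions $\mathcal D_n(\mathbb G)$ into the level sets of $\varphi_\theta$.

**Lemma 3.1 (Few partitions).** At most $(Cn^7N)^3$ partitions arise in this way, each with at most $Cn^7N$ blocks. Consequently, the restriction of $\mathcal V_q$ to $\mathcal D_n(\mathbb G)$ has dimension at most $(Cn^7N)^{4q}$.

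*Proof.* The contribution of a point $a$ to $\varphi_\theta$ is
$$\max\Bigl\{0,\ \min\{r\pm(x_a-x_p),\ r\pm(y_a-y_p)\},\ \min\{r-h(p),\ r-h(a)\}\Bigr\}.$$
For $a\in\mathbb G$, the six expressions inside the minima have the form $\lambda_i(\theta)+m_i(a)$. Here $\lambda_i$ is affine on $\mathbb R^3$ and $m_i(a)\in\frac12\mathbb Z\cap[-N,N]$. Let $\Lambda$ be the family of affine functions
$$\textstyle\sum_{i=1}^6k_i\lambda_i+m,\qquad k_i\in\mathbb Z,\ |k_i|\le n,\quad m\in\frac12\mathbb Z,\ |m|\le2nN.$$
Then $|\Lambda|\le Cn^7N$.

The signs of the members of $\Lambda$ at $\theta$ determine which expression is active at each $a$. Hence they determine, for each $A$, a member of $\Lambda$ with $0\le k_i\le n$ and $|m|\le nN$ whose value is $\varphi_\theta(A)$. The difference of two such members is again in $\Lambda$. So the signs determine the partition, and it has at most $|\Lambda|$ blocks.

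An arrangement of $|\Lambda|$ planes in $\mathbb R^3$ has $O(|\Lambda|^3)$ faces (Matoušek, 2002, Section 6.1). This bounds the number of partitions. Finally, the restriction of $\mathcal V_q$ is spanned by products of $q$ block indicators. ∎

**Lemma 3.2 (Projected Gaussian labels).** Let $X$ be a nonempty finite set and $V\subseteq\mathbb R^X$ a subspace of dimension at most $|X|/2$. Let $\mathcal F\subseteq\{\pm1\}^X$ have VC dimension at most $d$, where $d\ge1$. Then there is a nonzero $c\perp V$ with
$$\sup_{s\in\mathcal F}|\langle c,s\rangle|\le C\sqrt{d/|X|}\ \|c\|_1.$$

*Proof.* Let $g$ be a standard Gaussian vector, let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $c=\Pi g$. The coordinate $c_x$ has variance $\Pi_{xx}\le1$, so
$$\mathbb E\|c\|_1\ge\sqrt{2/\pi}\,\operatorname{tr}\Pi\ge|X|/3.$$
The vector $g-\Pi g$ is centered and independent of $c$. Jensen's inequality gives
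$$\mathbb E\sup_s|\langle c,s\rangle|\le\mathbb E\sup_s|\langle g,s\rangle|\le C\sqrt{d|X|}.$$
The last step is the Gaussian complexity bound for VC classes (Vershynin, 2018, Theorems 8.1.3 and 8.3.18). Since $c\ne0$ almost surely, some realization has the required property. ∎

Such a vector defines a problem: draw $x$ with probability $|c_x|/\|c\|_1$ and label it by the sign of $c_x$. For every function $s$ on $X$,
$$\mathbb E[Ys]=\langle c,s\rangle/\|c\|_1.\tag{3.1}$$

**Theorem 3.1 (One problem defeats all configurations).** There is an absolute constant $C_0$ with the following property. Suppose that
$$M:=\Bigl\lfloor\frac{N}{4\lceil\sqrt n\,\rceil}\Bigr\rfloor\ge1,\qquad \varepsilon:=(C_0n^7N)^{2q}M^{-n}\le1 .$$
Then there is a finitely supported problem with equally likely classes such that:

1. it is separated, and every cross-class pair satisfies non-interference;
2. any $q$ landmark coordinates have the same joint law in both classes;
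3. every order-$q$ score has advantage at most $\varepsilon$.

If $q<n$ and only radii at most $1$ are allowed in items 2 and 3, the same holds with $\varepsilon:=C_0n^{q/2}M^{q-n}$.

*Proof.* Choose $n$ of the subgrids
$$a_0+4M(i,j)+\{0,\dots,M-1\}^2,\qquad0\le i,j<\lceil\sqrt n\,\rceil .$$
They have diameter $M-1$ and are at least $3M+1$ apart. Let $X$ consist of the $M^{2n}$ diagrams with one point in each chosen subgrid. Distinct members of $X$ are at distance between $1$ and $M-1$, and the optimal matching respects the subgrids. So item 1 holds for every labeling of $X$.

Let $V$ be the restriction of $\mathcal V_q$ to $X$, and put $d=\dim V$. The signs of the functions in a $d$-dimensional space form a class of VC dimension at most $d$ (Dudley, 1978). For large $C_0$, Lemma 3.1 gives $d\le|X|/2$ and $C\sqrt{d/|X|}\le\varepsilon$. Take $c$ from Lemma 3.2.

Item 3 follows from (3.1). The classes are equally likely because $V$ contains the constants. Item 2 holds because $V$ contains the indicator of every joint level set of $q$ coordinates.

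For the last assertion, note that $h>1$ on $W$. A landmark of radius at most $1$ therefore vanishes on $W\setminus Q(\theta)$, and is nonzero on at most one subgrid. Each term of a score then depends on at most $q$ of the $n$ points. Repeat the argument with $d\le\binom nqM^{2q}$. ∎

For $n>2q$, the bound is at most $C_nN^{2q-n}$. It is also small in modest windows when $n$ is large: $N=8\lceil\sqrt n\,\rceil$ gives advantage $n^{O(q)}2^{-n}$.

**Corollary 3.1 (Failure of the structural rate).** For each $n\ge2$ and $\varepsilon>0$, there is a separated, non-interfering problem on which every PALACE kernel classifier with an admissible configuration has error at least $\frac12-\varepsilon$. For $n\ge3$ this holds for all configurations. In either case, each configuration concerned has kernel margin $\gamma=0$, for all weights and bandwidths.

*Proof.* Apply Theorem 3.1 with $q=1$ and $N$ large. The margin $\gamma$ is half the distance between the two class means in the RKHS. These means coincide by item 2. ∎

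This contradicts Corollary 3.2 of Majhi et al. (2026a). The proof there infers a separating hyperplane from a lower bound on cross-class distances, but that inference needs a bound on the distance between the convex hulls. Their pairwise certificate (Theorem 2.1) is unaffected. Their Theorem 3.1 assumes $\gamma>0$, so it does not apply to these problems.

## 4 Matching Guarantees

This section proves that the exponents of Theorem 3.1 are optimal among all distributions. Section 4.1 obtains discrete tests from finite differences of nearby landmarks. Section 4.2 uses them to locate two points per order of interaction, and Section 4.3 assembles a classifier. The squares of all tests used lie in $W^+$.

### 4.1 Jets and Tests

A diagram is *regular* for an interior landmark $\theta=(p,r)$ if none of its points lies on the boundary of $Q(\theta)$ or on the two lines of slope $\pm1$ through $p$. For such $A$, the map $\theta'\mapsto\varphi_{\theta'}(A)$ is affine near $\theta$, with gradient
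$$\nabla_\theta(A)=\sum_{a\in A\cap Q(\theta)}\bigl(e(a-p),\,1\bigr)\in\mathbb Z^2\times\mathbb Z .$$
Here $e(z)\in\{\pm e_1,\pm e_2\}$ is the *direction* of $z$, defined by $\langle e(z),z\rangle=\|z\|$. The last entry of the gradient counts the points in the square. The *jet* $J_\theta=(\varphi_\theta,\nabla_\theta)$ is additive in $A$ and continuous on regular diagrams.

Fix a problem $\mathcal P$. Let $\Theta$ be the countable set of interior landmarks with center in $p_0+\mathbb Q^2$ and rational radius. By Fubini's theorem, we can choose $p_0$ so that almost every diagram is regular for all of $\Theta$.

**Definition 4.1 (Tame sets).** A compact set $S\subseteq\mathcal D_n(W)$ is *tame* if:

- (T1) its diagrams are regular for every $\theta\in\Theta$;
- (T2) $\varphi_\theta(S)$ has empty interior for every $\theta\in\Theta$;
- (T3) for some $\eta>0$, any two points $a,b$ of a diagram in $S$ satisfy $\bigl||x_a-x_b|-|y_a-y_b|\bigr|\notin(0,\eta)$.

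There are tame sets of probability arbitrarily close to $1$. To see this, choose for each $\theta$ a countable dense set of non-atoms of $\varphi_\theta(A)$. Discard the null set of diagrams that take one of these values or violate (T1). The condition in (T3) holds with probability tending to $1$ as $\eta\downarrow0$, and inner regularity supplies a compact set.

Compact subsets of tame sets are tame. So is $S-P$, when every diagram of the tame set $S$ contains $P$.

A *test* on $S$ is a function $H\circ J_\theta$, where $\theta\in\Theta$ and $H$ is locally constant on $J_\theta(S)$. Let $\mathcal L_q(S)$ be the span of the products of $q$ tests, with $\mathcal L_0(S)$ the constants. These spaces increase with $q$, and their members are locally constant.

**Lemma 4.1 (Realizing and extending tests).** Let $S$ be tame.

(a) Each $f\in\mathcal L_q(S)$ is a pointwise limit on $S$ of order-$q$ scores. Each landmark of $f$ is replaced by at most $(2n+1)^3$ landmarks arbitrarily close to it.

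(b) Let $S'\subseteq S$ be compact, and suppose all its diagrams contain $P$, which may be empty. For $F\in\mathcal L_q(S'-P)$, the function $A\mapsto F(A-P)$ on $S'$ extends to a member of $\mathcal L_q(S)$.

*Proof.* In both parts it suffices to treat one test.

(a) Choose $\omega\in\mathbb R^3$ so that $v\mapsto\omega\cdot v$ is injective on $\{-n,\dots,n\}^3$. By Tietze extension in $z$ and Lagrange interpolation in $\omega\cdot v$,
$$H(z,v)=\sum_{0\le j<(2n+1)^3}g_j(z)\,(\omega\cdot v)^j\quad\text{on }J_\theta(S),$$
with each $g_j$ continuous on $\mathbb R$. Let $G_j$ be a $j$-fold antiderivative of $g_j$. For regular $A$, as $\zeta\downarrow0$,
$$\zeta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom jiG_j\bigl(\varphi_{\theta+i\zeta\omega}(A)\bigr)\longrightarrow g_j(\varphi_\theta(A))\,(\omega\cdot\nabla_\theta(A))^j .$$
The left side belongs to $\mathcal V_1$.

(b) We have $J_\theta(A-P)=J_\theta(A)-J_\theta(P)$. By (T2), the compact set $J_\theta(S)$ is totally disconnected. A locally constant function on its closed subset $J_\theta(S')$ therefore has a locally constant extension. ∎

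One combination of tests will be central. Let $s_1\le s_2$ be the distances from $p$ to the two nearest points of $A$, with value $\infty$ for a missing point. Fix a direction $e$ and a bounded open interval $I$. For $r>\sup I$, put
$$\chi_r(A)=\mathbf 1\bigl[\nabla_{(p,r)}(A)=(e,1),\ \ r-\varphi_{(p,r)}(A)\in I\bigr].$$
This equals $1$ exactly when the nearest point has direction $e$, $s_1\in I$ and $s_2>r$. Hence, for $\sup I<r<r'$,
$$\chi_r-\chi_{r'}=\mathbf 1\bigl[\text{the nearest point has direction }e,\ \ s_1\in I,\ \ r<s_2<r'\bigr].\tag{4.1}$$

The function (4.1) lies in $\mathcal L_1(S)$ if both landmarks are in $\Theta$ and the endpoints of $I$ avoid $r-\varphi_{(p,r)}(S)$ and $r'-\varphi_{(p,r')}(S)$. These two sets are nowhere dense, so the endpoints can be chosen from a dense set.

### 4.2 Isolating a Closest Pair

Put $S_P=\{A\in S:A\supseteq P\}$. We say that $P$ is *exposed* in $S$ if $S_P\ne\emptyset$ and, for every open $U\supseteq S_P$, there is a set $E$ with
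$$S_P\subseteq E\subseteq U,\qquad\mathbf 1_E\in\mathcal L_1(S).$$

We repeatedly use one consequence of compactness. If every limit point of every sequence $A_m\in E_m$ lies in the open set $U$, then $E_m\subseteq U$ for large $m$. For example, any single point $a$ that occurs in $S$ is exposed: test whether a small square around $a$ is occupied, and let the square shrink.

**Lemma 4.2 (Some pair is exposed).** If a tame set $S$ contains a diagram with at least two points, then some two-point diagram is exposed in $S$.

*Proof.* Let $\rho$ be the least distance between two points of one diagram of $S$, with multiplicities counted. It is attained, by compactness. Call a pair *closest* if it lies in a diagram of $S$ and has distance $\rho$. Call it *slanted* if both of its coordinate differences have absolute value $\rho$.

**Case 1: $\rho=0$.** Take a closest pair $P=\{a,a\}$. Test whether a small square around $a$ contains at least two points, and let the square shrink.

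**Case 2: $\rho>0$ and some closest pair is not slanted.** The two coordinates play symmetric roles, so assume this pair has abscissae $x$ and $x+\rho$. Let $\Gamma$ be the set of $(y,y')$ with $|y-y'|<\rho$ for which $\{(x,y),(x+\rho,y')\}$ is a closest pair. By (T3), $\Gamma$ is compact. Choose $(y_a,y_b)\in\Gamma$ maximizing $y+y'$, and put
$$a=(x,y_a),\qquad b=(x+\rho,y_b),\qquad P=\{a,b\}.$$

Consider centers $p=(x+s,t)$ in the open region
$$|t-y_a|<s,\qquad|t-y_b|<\rho-s.\tag{4.2}$$
Since $|y_a-y_b|<\rho$, the closure of this region contains the point $p^*$ at which $t-s=y_a$ and $t-\rho+s=y_b$.

Let $F_p$ be the set of diagrams in $S$ that contain a pair indexed by some $(y,y')\in\Gamma$ with
$$y\ge t-s,\qquad y'\ge t-\rho+s .$$
As $p\to p^*$, a limit of diagrams in $F_p$ contains such a pair with $y\ge y_a$ and $y'\ge y_b$. By maximality, that pair is $P$. Given an open $U\supseteq S_P$, we may therefore fix $p\in p_0+\mathbb Q^2$ satisfying (4.2), with $F_p\subseteq U$ and $s\ne\rho/2$. Assume $s<\rho/2$; otherwise exchange left and right below.

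Let $A\in S_P$. The point $a$ has distance $s$ from $p$ and direction $-e_1$, and $b$ has distance $\rho-s$. Every point other than $a$ is at least $\rho$ from $a$, hence at least $\rho-s$ from $p$. So $s_1=s$ and $s_2=\rho-s$. The indicator (4.1) is thus $1$ on all of $S_P$ whenever
$$e=-e_1,\qquad s\in I,\qquad\sup I<r<\rho-s<r'.$$

Now shrink $I$ to $s$ and let $r'\downarrow\rho-s$. A limit of accepted diagrams lies in $S$ and contains two points $a',b'$ with
$$x_{a'}=x,\qquad\|a'-p\|=s,\qquad\|b'-p\|\le\rho-s .$$
Regularity gives $|y_{a'}-t|<s$, and hence $|y_{a'}-y_{b'}|<\rho$. On the other hand, $\|a'-b'\|\ge\rho$ and $x-\rho<x_{b'}\le x+\rho$. This forces $x_{b'}=x+\rho$. So the limit belongs to $F_p$, and the accepted set is eventually contained in $U$.

**Case 3: $\rho>0$ and all closest pairs are slanted.** Take a closest pair $P=\{a,b\}$ with $b=a+(\rho,\rho)$; the other slope is symmetric. Let $Q_0$ be the closed square with corners $a$ and $b$.

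A third point of $A\in S_P$ in $Q_0$ would form a closest pair with $a$. That pair would be slanted, so the point would equal $b$, contradicting $\rho>0$. By compactness, every square $Q(\theta)\supset Q_0$ close enough to $Q_0$ contains exactly two points of each $A\in S_P$.

Choose such $\theta\in\Theta$ with center strictly below the line through $a$ and $b$. Then $a$ has direction $-e_1$ and $b$ has direction $e_2$. So the test $\mathbf 1[\nabla_\theta=(e_2-e_1,2)]$ is $1$ on $S_P$.

Let $Q(\theta)$ shrink to $Q_0$. The diagonals cut $Q_0$ into four closed triangles. A limit of accepted diagrams has one point in the left triangle and another in the top triangle. These two points are within distance $\rho$, so they form a closest pair and are opposite corners of $Q_0$. The lower right corner belongs to neither triangle. Hence the pair is $P$. ∎

Let $O(P,j,\delta)$ be the open set of diagrams $P'+R$ with $|P'|=|P|$, $d_{\mathcal B}(P,P')<\delta$ and $|R|\le j$. Call a set *$(j,\delta)$-pinned* if it lies in some $O(P,j,\delta)$. On a pinned set, all but $j$ points are known to within $\delta$.

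**Lemma 4.3 (Two points per order).** Let $S\subseteq\mathcal D_n(W)$ be nonempty and tame, let $\delta>0$, and put $j=(n-2q)_+$. Then there is a nonempty $(j,\delta)$-pinned set $E\subseteq S$ with $\mathbf 1_E\in\mathcal L_q(S)$. Using only radii at most $1/2$, the same holds with $j=(n-q)_+$.

*Proof.* We induct on $q$. If $q=0$ or $S=\{\emptyset\}$, take $E=S$. Otherwise choose an exposed pair $P$, or an exposed single point if no diagram has two points. The tame set $S_P-P$ consists of diagrams with at most $(n-2)_+$ points.

By induction, some $F\in\mathcal L_{q-1}(S_P-P)$ is the indicator of a nonempty subset of some $O(P_1,j,\delta)$. Let $\tilde F\in\mathcal L_{q-1}(S)$ be its extension from Lemma 4.1(b). Since $\tilde F$ is locally constant, the set
$$U=\{\tilde F=0\}\cup\bigl(\{\tilde F=1\}\cap O(P+P_1,j,\delta)\bigr)$$
is an open neighborhood of $S_P$. Choose $E'$ with $S_P\subseteq E'\subseteq U$ and $\mathbf 1_{E'}\in\mathcal L_1(S)$. Then $\mathbf 1_{E'}\tilde F$ is the required indicator.

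For the second assertion, use an exposed single point at every step. ∎

### 4.3 From Pinned Sets to Classifiers

A *decision list* on $S$ consists of disjoint Borel sets $E_1,\dots,E_L\subseteq S$ and functions $f_i\in\mathcal L_q(S)$ such that $f_i=1$ on $E_i$ and $f_i=0$ on $E_k$ for $k>i$. For any signs $\kappa_i$ and small $\zeta>0$, the function
$$\textstyle\sum_{i=1}^L\kappa_i\zeta^if_i\tag{4.3}$$
has strict sign $\kappa_i$ on $E_i$. By Lemma 4.1(a), order-$q$ scores reproduce these signs outside a set of arbitrarily small probability.

**Lemma 4.4 (Exhaustion).** For all $\varepsilon,\delta>0$, there is a decision list of $(j,\delta)$-pinned sets with total probability greater than $1-\varepsilon$. Here $j$ and the allowed radii are as in either assertion of Lemma 4.3.

*Proof.* Start from a tame set $S$ of probability greater than $1-\varepsilon$. Remove the set given by Lemma 4.3. It is relatively open, so the remainder is compact and tame. Continue by transfinite recursion, taking intersections at limit ordinals.

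A strictly decreasing well-ordered chain of closed sets in a second countable space is countable. So countably many removed sets partition $S$. Keep finitely many of them, in their order of removal, with total probability greater than $1-\varepsilon$. Extend their indicators to $S$ by Lemma 4.1(b). ∎

In what follows, $\mu(E)=\mathbb E[Y\mathbf 1_E(A)]$.

**Theorem 4.1 (Bayes accuracy for $n\le2q$).** If $n\le2q$, then for every problem on $\mathcal D_n(W)$, separated or not,
$$\sup_{f\in\mathcal V_q}\operatorname{adv}(f)=\mathbb E\bigl|\mathbb E[Y\mid A]\bigr|.$$
If $n\le q$, admissible configurations suffice.

*Proof.* Put $\psi(A)=\mathbb E[Y\mid A]$. No classifier has advantage above $\mathbb E|\psi|$.

Choose a continuous $\tilde\psi$ with $\mathbb E|\psi-\tilde\psi|<\varepsilon$. Choose $\delta$ so that $\tilde\psi$ varies by less than $\varepsilon$ on sets of diameter at most $2\delta$. Lemma 4.4 applies with $j=0$, so its sets have diameter at most $2\delta$. On each of them, either $\tilde\psi$ has constant sign or $|\tilde\psi|<\varepsilon$. It follows that
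$$\textstyle\sum_i|\mu(E_i)|\ge\mathbb E|\psi|-4\varepsilon .$$
Take $\kappa_i=\operatorname{sgn}\mu(E_i)$ in (4.3). The diagrams outside the list cost at most another $\varepsilon$.

For $n\le q$, the second assertion of Lemma 4.3 and Lemma 4.1(a) keep all radii below $5/8$. ∎

When $j>0$, the labels inside a pinned set may cancel. A random restriction breaks this cancellation.

Tile the plane by the open unit squares centered on $p_0+\mathbb Z^2$. Call those whose closures meet $W$ *cells*. There are at most $9N^2$ cells, and each is $Q(\theta)$ for some $\theta\in\Theta$. The *pattern* of a regular diagram is
$$T(A)=\{(Q,k):Q\text{ a cell},\ 1\le k\le|A\cap Q|\}.$$
It has at most $n$ elements. Diagrams with the same pattern are at distance less than $1$. In a separated problem, the pattern therefore determines the label almost surely.

**Lemma 4.5 (Random restriction).** Consider a separated problem and a decision list of total probability at least $1-\varepsilon$. Suppose that at most $m$ patterns occur on each $E_i$. Then the scores obtained through Lemma 4.1(a) from the landmarks of the list and the cells satisfy
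$$\sup_f\operatorname{adv}(f)\ge12^{-n}m^{-1/2}(1-\varepsilon)-\varepsilon .$$

*Proof.* Let $\xi_{Q,k}$, for cells $Q$ and $1\le k\le n$, be independent and uniform on $\{0,1\}$. Write $\xi^T$ for their product over $T$. The integer-valued function
$$\pi(A)=\sum_{(Q,k):\ \xi_{Q,k}=0}\mathbf 1\bigl[|A\cap Q|\ge k\bigr]$$
belongs to $\mathcal L_1(S)$. It vanishes exactly when $\xi^{T(A)}=1$.

Add $\kappa_0\pi$ to (4.3). For small $\zeta$, the result has sign $\kappa_0$ where $\pi>0$, and sign $\kappa_i$ on $E_i\cap\{\pi=0\}$. Choosing all signs optimally gives advantage at least $\sum_i|Z_i|-\varepsilon$, where
$$Z_i=\sum_Tc_{i,T}\,\xi^T,\qquad c_{i,T}=\mu\bigl(E_i\cap\{T(A)=T\}\bigr).$$
Since patterns determine labels, $\sum_T|c_{i,T}|=\mathbb P(A\in E_i)$.

Expand $Z_i$ in monomials of the signs $2\xi_{Q,k}-1$, with coefficient vector $\hat Z_i$. This expansion has degree at most $n$ and at most $2^nm$ terms. When one of its monomials is expanded back in the variables $\xi$, the absolute values of the coefficients sum to at most $3^n$. Multilinear expansions are unique, so
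$$\mathbb P(A\in E_i)\le3^n\|\hat Z_i\|_1\le3^n\sqrt{2^nm}\,(\mathbb EZ_i^2)^{1/2}\le(3\sqrt2\,\mathrm e)^n\sqrt m\ \mathbb E|Z_i| .$$
The last step uses $\|Z\|_{L^2}\le\mathrm e^n\|Z\|_{L^1}$ for polynomials of degree at most $n$ in independent signs (O'Donnell, 2014, Theorem 9.22). Since $3\sqrt2\,\mathrm e<12$, summing over $i$ and fixing a good outcome $\xi$ proves the lemma. ∎

**Theorem 4.2 (Sharp guaranteed accuracy).** For all $n,q\ge1$ and $N\ge1$,
$$c_nN^{-(n-2q)_+}\le\alpha_{n,q}\le C_nN^{-(n-2q)_+},\qquad c_nN^{-(n-q)_+}\le\alpha^{\rm adm}_{n,q}\le C_nN^{-(n-q)_+}.$$
When the exponent is zero, the quantity equals $1$.

*Proof.* The case of exponent zero is Theorem 4.1. The other upper bounds follow from Theorem 3.1 when $N$ is large in terms of $n$. For the remaining $N$, they hold after enlarging $C_n$.

For the lower bounds, apply Lemma 4.4 with $\delta=1/2$. Each pinned point lies in one of four cells. Each of the other $j$ points is absent or lies in one of at most $9N^2$ cells. So Lemma 4.5 applies with $m=4^n(10N^2)^j$. Letting $\varepsilon\downarrow0$ gives the bound $24^{-n}(4N)^{-j}$. In the admissible case, all radii stay below $5/8$. ∎

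**Remark 4.1 (Scope of the window hypothesis).** The guarantee for $n\le2q$ fails for supports stretched along the diagonal. Put $u=(x+y)/2$, so that $\|p-a\|=|u_p-u_a|+|h(p)-h(a)|$. For $1\le i\le n$, let the $i$-th point have $h=4$ and $u=10i+z_i$, where the $z_i$ are independent uniform bits. Label the diagram by their parity. This problem is separated and non-interfering.

For these points, $d_{\mathcal B}(p,a)=\max(h(p),4)$ unless $|u_p-u_a|<4$. Each landmark coordinate therefore depends on at most one bit, so $\mathbb E[Yf]=0$ for every score of order $q<n$. No such score classifies perfectly. For $n=2$, this is also a four-diagram counterexample to the structural rate.

## 5 The Landmark Budget

Section 4 placed no limit on the number of landmarks. This section finds the effect of a limit for the additive kernel on grid data. Define $\beta_n(K)$ like $\alpha_{n,1}$, with problems supported on $\mathcal D_n(\mathbb G)$ and scores that use at most $K$ landmarks.

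**Theorem 5.1 (Budget versus accuracy).** For each $n\ge2$ there is a constant $K_n$ such that, whenever $K\ge K_nN^2\log(2N)$,
$$c_n\frac{\sqrt{N\min(K,N^3)}}{N^n}\le\beta_n(K)\le C_n\frac{\sqrt{N\min(K,N^3)}}{N^n}.$$
The upper bound holds for every $K\ge1$. The lower bound is attained by one configuration that does not depend on the problem.

*Proof.* **Step 1: Upper bound.** By Lemma 3.1, the scores with $K$ landmarks lie in a union of at most $(C_nN^3)^K$ subspaces of dimension at most $d=C_nKN$. If their signs shatter $v\ge d$ diagrams, Sauer's lemma gives
$$2^v\le(C_nN^3)^K(\mathrm ev/d)^d,$$
so $v=O_n(KN)$. The dimension bound of Lemma 3.1 also gives $v=O_n(N^4)$. Apply Lemma 3.2 and (3.1) with $V=\{0\}$ and $X=\mathcal D_n(\mathbb G)$, which has at least $c_nN^{2n}$ elements.

**Step 2: The configuration.** Use coordinates in which $\mathbb G\subseteq\mathbb Z^2$, and fix a power of two $\ell\le N$. For each power of two $w\le\ell$, take the landmarks whose squares lie in $W^+$ and which satisfy
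$$p\in\bigl((w\mathbb Z+\tfrac13)\times\mathbb Z\bigr)\cup\bigl(\mathbb Z\times(w\mathbb Z+\tfrac13)\bigr),\qquad r\in\tfrac13\mathbb Z+\tfrac16 .$$
When $w<\ell$, require also that $r\le2w$. In total there are $O(N^2\log(2N)+N^3/\ell)$ landmarks.

Distances from these centers to grid points lie in $\frac13\mathbb Z$, and all grid diagrams are regular. The family contains the cells centered on $(\frac13,0)+\mathbb Z^2$. Lemmas 4.1(a) and 4.5 thus apply to any $S\subseteq\mathcal D_n(\mathbb G)$, with this family in place of $\Theta$. Using the radii $s_2\pm\frac16$, formula (4.1) tests for an exact direction and exact values $s_1<s_2$.

**Step 3: Small accepted sets.** We claim that every nonempty $S\subseteq\mathcal D_n(\mathbb G)$ has a nonempty subset $E$ with $\mathbf 1_E\in\mathcal L_1(S)$ and $|E|\le C_n\ell N^{2n-4}$.

If no diagram has two points, a cell count isolates one diagram. Otherwise it suffices to make every accepted diagram contain one of $O(\ell)$ specified pairs. Define $\rho$ as in Lemma 4.2. If $\rho=0$, a cell count does this.

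For $\rho\ge1$, let $w$ be the largest power of two not exceeding $\min(\rho,\ell)$. For an integer $x$, put
$$\mathcal I_x=\{i\in\mathbb Z:0\le i<\rho,\ x+i\in w\mathbb Z\}.$$
Every point of $[0,\rho-1]$ is within $\ell$ of $\mathcal I_x$. The squares used below have radius at most $\rho+\frac16$ and lie within $\rho+\frac12$ of $W$, so they belong to the family.

*Suppose some closest pair is not slanted.* Define $x$ and $\Gamma$ as in Case 2 of Lemma 4.2. For $i\in\mathcal I_x$ and $t\in\mathbb Z$, put $s=i+\frac13$ and $p=(x+s,t)$. Note that $s\ne\rho/2$. The argument of Case 2 shows that the exact test at $p$ accepts precisely the diagrams containing a pair indexed by $(y,y')\in\Gamma$ with
$$|y-t|\le i,\qquad|y'-t|\le\rho-1-i .$$
For each such pair and each $i$, there are integers $t$ satisfying these inequalities. The largest is
$$\tfrac12(y+y'+\rho-1)-|i-i^*|,\qquad i^*:=\tfrac12(y'-y+\rho-1)\in[0,\rho-1].\tag{5.1}$$

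Among the tests that accept something, choose one with $t$ maximal. For every pair it accepts, $t$ equals (5.1), and $i$ is a nearest element of $\mathcal I_x$ to $i^*$. So $i^*\in\frac12\mathbb Z$ takes at most $4\ell+1$ values. Each value determines the pair through (5.1).

*Suppose all closest pairs are slanted.* Take $A\in S$ containing $a$ and $b=a+(\rho,\pm\rho)$. Choose $i\in\mathcal I_{x_a}$ and put $p=a+(i+\frac13,\pm i)$. The distances from $p$ to $a$ and $b$ are the distinct numbers $i+\frac13$ and $\rho-i$.

Distances between grid points are integers. A third point at least as close to $p$ as the nearer of $a,b$ would therefore form closest pairs with both. This is impossible, because three abscissae cannot differ pairwise by $\rho$. Thus $A$ has $s_1<s_2$ and $s_1+s_2\le\rho+\frac13$.

Test for these values and the direction of the nearest point of $A$. In an accepted diagram, the two nearest points $a',b'$ form a closest pair, which is slanted. Both coordinates of $a'-p$ then have absolute value in $[s_1-\frac13,s_1]$. This leaves at most four positions for $a'$, and sixteen pairs. The claim follows.

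**Step 4: Conclusion.** Repeated removal gives a decision list covering $\mathcal D_n(\mathbb G)$. Lemma 4.5 yields advantage at least $c_n\ell^{-1/2}N^{2-n}$. By Lemma 4.1(a), this uses at most $C_n(N^2\log(2N)+N^3/\ell)$ landmarks.

Take the least power of two $\ell$ that meets the budget. For large $K_n$, it satisfies $\ell\le N$ and $\ell=O_n(\max(1,N^3/K))$. This gives the lower bound.

The list does not depend on the problem, and there are only finitely many diagrams, signs and restrictions. One finite-difference step in Lemma 4.1(a) therefore serves all problems. ∎

Two-point grid diagrams thus need $\Theta(N^3)$ landmarks to guarantee a constant advantage. An admissible cover needs only $O(N^2)$ (Majhi et al., 2026a, Theorem 2.2). With that budget, the worst-case accuracy is $\frac12+O(N^{-1/2})$, wherever the landmarks are placed.

## 6 Discussion

The additive landmark kernel can lose the class label even when the underlying embedding keeps it. Dropping admissibility and raising the budget improves the worst-case advantage by a factor of order $N$, and no more. A guarantee that does not deteriorate with $N$ requires interaction order $\lceil n/2\rceil$, or order $n$ if the landmarks are admissible. These orders also suffice.

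**Limitations.**

- The bounds are worst-case statements. They do not conflict with the benchmark accuracies reported for PALACE.
- The exponents of $N$ are sharp, but the upper and lower constants differ in their dependence on $n$.
- The positive results concern the best classifier in the model. The finite-difference scores may have very large RKHS norm, and we prove no learning rate for a trained support vector machine.

**Future work.** Three cases remain open: the budget trade-off for $q\ge2$, the trade-off for data off the grid, and the sharp exponent for supports that run along the diagonal. Remark 4.1 shows that the interaction order needed is different in the last case.
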